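\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}
\def\de{{\rm d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Volatility change point estimation beyond the least squares rate: an ergodic example and a nearly matching lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scalar diffusion with drift $b(x)$ and diffusion coefficient $\sqrt{\theta}\sigma(x)$, where $b$ and $\sigma>0$ are known $C^1$ functions, is sampled $n$ times with step $\Delta_n\le 1$. It is positive recurrent for every $\theta$ in a compact interval and starts in equilibrium. After $k_0$ steps $\theta$ jumps by $\vartheta$. The usual errors are of order $n^{-1/2}$ for $\theta$ and $\vartheta^{-2}$ for $k_0$. Given any $\omega_n\to\infty$, we construct one $C^\infty$ drift, with $\sigma\equiv1$, for which they can be reduced to $\omega_n/n$ and $\omega_n\max(|\vartheta|^{-1},\Delta_n^{-1})$. This holds uniformly in the two values of $\theta$, provided that $n\Delta_n\ge\omega_n$ and $k_0/n$ stays away from $0$ and $1$. We then prove that, for small jumps and outside a small set of values of $\theta$, these orders cannot be improved for any coefficients, apart from $\omega_n$ and the fourth power of a logarithm. Square integrability of $b/\sigma$ under the invariant law excludes any improvement of the usual rates, while no moment condition of smaller order does.
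\end{abstract}

\newpage

\section{Introduction}
Dating an abrupt change from a record of past observations is an old statistical task. It began with the monitoring of industrial production and is now routine in finance, where the quantity that changes is often the volatility.

For independent data and for time series, a small change of size $\vartheta$ in a regular parameter can be dated to within about $\vartheta^{-2}$ observations, and the parameter is estimated at rate $\sqrt n$; see Bai (1994), Cs\"org\H{o} and Horv\'ath (1997). De Gregorio and Iacus (2008) carried these rates over to the volatility of a scalar diffusion, applying least squares to the Euler residuals. The same rate for the change point was obtained by Iacus and Yoshida (2012) for It\^o processes on a fixed horizon, and by Tonaki {\it et al.} (2021) for ergodic diffusions with Lipschitz coefficients. Bibinger {\it et al.} (2017) give a nonparametric minimax theory. For uniformly elliptic ergodic diffusions with regular Lipschitz coefficients, the optimality of $\sqrt n$ follows from Gobet (2002). Faster rates are familiar when the parameter is the position of a discontinuity; see Ibragimov and Has'minskii (1981) and, for diffusions, Brutsche {\it et al.} (2026).

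The model of De Gregorio and Iacus has known coefficients with no growth restriction, and they allow the horizon to diverge. In this paper we ask how far their rates can be improved in this generality, in the ergodic case. We find that $\sqrt n$ can be replaced by almost $n$ and, when $|\vartheta|$ is smaller than the sampling step, $\vartheta^{-2}$ by almost $|\vartheta|^{-1}$. This happens for a fixed smooth drift and for all parameter values at once, so it is not superefficiency at a point. We also show that, for most parameter values, no ergodic scalar diffusion allows more than a further logarithmic gain. We know of no earlier example or lower bound of this kind.

Section \ref{sec:model} describes the model and an estimator based on the range of the data. Section \ref{sec:upper} gives its rates for suitable coefficients. Section \ref{sec:lower} contains the lower bounds for arbitrary coefficients. The proofs are collected in the Appendix.

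\section{The range estimator}\label{sec:model}
Let $X$ solve, on an open interval $I=(l,r)$, the equation
\begin{equation}\label{sde}
\de X_t=b(X_t)\de t+\sqrt\theta\,\sigma(X_t)\de W_t ,
\end{equation}
where $W$ is a Brownian motion and $b$ and $\sigma>0$ are known and continuously differentiable. The parameter ranges over $\Theta=[\underline\theta,\overline\theta]$, with $0<\underline\theta<\overline\theta<\infty$. Fix $x_0\in I$ and put
$$U(x)=-\int_{x_0}^x\frac{2b(y)}{\sigma^2(y)}\de y,\qquad Z_\theta=\int_I\sigma^{-2}e^{-U/\theta}\de x .$$
\begin{itemize}
\item[A1.] For all $\theta\in\Theta$, $Z_\theta<\infty$ and $\int_l^{x_0}e^{U/\theta}\de x=\int_{x_0}^re^{U/\theta}\de x=\infty$.
\end{itemize}
This is positive recurrence for each $\theta$. The generator is $\frac{\de}{\de\pi_\theta}\frac{\de}{\de s_\theta}$, with invariant law and scale measure
$$\pi_\theta(\de x)=Z_\theta^{-1}\sigma^{-2}e^{-U/\theta}\de x,\qquad s_\theta(\de x)=a_\theta\, e^{U/\theta}\de x,\qquad a_\theta=2Z_\theta/\theta .$$
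The data are $X_{t_0},\dots,X_{t_n}$, where $t_i=i\Delta$ and $\Delta=\Delta_n\in(0,1]$. The parameter equals $\theta_1$ up to time $t_{k_0}$ and $\theta_2$ afterwards, and $\vartheta=\theta_2-\theta_1$.
\begin{itemize}
\item[A2.] $X_0$ has law $\pi_{\theta_1}$.
\end{itemize}
We write $P_{\theta_1,\theta_2,k_0}$ for the law of the data under A2. These assumptions correspond to A1, A3 and A4 of De Gregorio and Iacus (2008), imposed for each $\theta$. We do not impose their additional mixing condition A5.

The idea behind the estimator is to regard $\theta$ as a temperature. The time needed to cross a barrier of $U$ of height $H$ contains the Arrhenius factor $e^{H/\theta}$ (see Kramers, 1940). A very high barrier of width $e^{-H/\gamma}$ is therefore transparent for $\theta>\gamma$ and impassable for $\theta<\gamma$. A row of such barriers, with increasing $\gamma$, works as a thermometer which is read off from the farthest point reached.

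The estimator uses an integer $j_n\ge1$, a number $w_n>0$ and a fixed $\delta\in(0,1/2)$. For a block $B$ of consecutive indices let
$$\tilde\theta(B)=2\overline\theta\Big(\max_{i\in B}\,(-1)^{j_n}X_{t_i}-j_n\Big).$$
With $N_0=[\delta n]$, the volatilities are estimated by
\begin{equation}\label{est1}
\hat\theta_1=\tilde\theta(\{1,\dots,N_0\}),\qquad \hat\theta_2=\tilde\theta(\{n-N_0+1,\dots,n\}).
\end{equation}
Let $\hat N$ be the smallest of the numbers $1,2,4,\dots$ which is at least
$$w_n\max\big\{\Delta^{-1},\ 48\overline\theta/|\hat\theta_2-\hat\theta_1|\big\},$$
and let $B_v=\{(v-1)\hat N+1,\dots,v\hat N\}$. Put $\xi_v=1$ if $\tilde\theta(B_v)$ is closer to $\hat\theta_1$ than to $\hat\theta_2$, and $\xi_v=-1$ otherwise. The change point is estimated by
\begin{equation}\label{est2}
\hat k_0=\hat N\arg\max_{0\le u\le n/\hat N}\ \sum_{v=1}^u\xi_v .
\end{equation}
We take the smallest maximizer, and set $\hat k_0=0$ if $\hat\theta_1=\hat\theta_2$.

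\section{Asymptotic properties of the estimator}\label{sec:upper}
Our first main result is the example.

\begin{theorem}\label{upper}
Let $\omega_n\to\infty$ be positive and $w_n=\sqrt{\omega_n}$. Take $I=\mathbb R$ and $\sigma\equiv1$. There exist a drift $b\in C^\infty(\mathbb R)$, not depending on $n$ and satisfying A1, and integers $j_n$ such that
\begin{gather}
P_{\theta_1,\theta_2,k_0}\Big\{|\hat\theta_1-\theta_1|+|\hat\theta_2-\theta_2|>\frac{\omega_n}{n}\Big\}\to0,\label{rate1}\\
P_{\theta_1,\theta_2,k_0}\Big\{|\hat k_0-k_0|>\omega_n\max\Big(\frac1{|\vartheta|},\frac1{\Delta}\Big)\Big\}\to0,\label{rate2}
\end{gather}
uniformly in $\theta_1,\theta_2\in\Theta$, $\ \delta n\le k_0\le(1-\delta)n$ and $\omega_n/n\le\Delta\le1$.
\end{theorem}

In particular $\hat k_0/n$ is consistent for $k_0/n$ as soon as $n|\vartheta|/\omega_n$ and $n\Delta/\omega_n$ diverge. The classical theory needs $n\vartheta^2\to\infty$. In the example the invariant densities are bounded by a Gaussian function, so $X$ has moments of all orders, but the drift takes very large values on very short intervals. If $\sigma$ is allowed to vary, the drift can be made almost square integrable.

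\begin{theorem}\label{orlicz}
Let $\Psi\ge0$ be continuous on $[0,\infty)$, with $\Psi(u)=o(u^2)$ as $u\to\infty$. The conclusions of Theorem \ref{upper} hold for some $b,\sigma\in C^\infty(\mathbb R)$ which satisfy A1, $\sigma\ge1$ and
$$\sup_{\theta\in\Theta}\int\Psi(|b|/\sigma)\,\de\pi_\theta<\infty .$$
\end{theorem}

\section{Estimation of the change point with arbitrary coefficients}\label{sec:lower}
We now take any $b$ and $\sigma$ satisfying A1, and any estimator. Consider the laws of $(X_{t_0},\dots,X_{t_N})$ under the constant parameters $\theta$ and $\theta'$, with $X_0\sim\pi_\theta$ in both cases. Let $d_N(\theta,\theta')\in[0,1]$ be their total variation distance.

By the Markov property, $P_{\theta_1,\theta_2,k}$ and $P_{\theta_1,\theta_2,k+N}$ are at distance at most $d_N(\theta_1,\theta_2)$. Hence, for $0\le k\le n-N$, every estimator $\check k$, even one that uses $\theta_1$ and $\theta_2$, satisfies
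\begin{equation}\label{two}
\max_{k_0\in\{k,k+N\}}P_{\theta_1,\theta_2,k_0}\{|\check k-k_0|\ge N/2\}\ge\frac{1-d_N(\theta_1,\theta_2)}2 .
\end{equation}
Writing $\|\cdot\|$ for the total mass of the modulus of a measure, we also have
\begin{equation}\label{twob}
\|P_{\theta,\theta_2,k_0}-P_{\theta',\theta_2,k_0}\|\le 2d_n(\theta,\theta')+\|\pi_\theta-\pi_{\theta'}\| .
\end{equation}
The last term tends to $0$ uniformly as $\theta'-\theta\to0$, by dominated convergence. Both problems are thus reduced to bounding $d_N$.

\begin{theorem}\label{energy}
There is an absolute constant $C$ such that, under A1, for all $\theta,\theta'\in\Theta$ and $N\ge1$,
\begin{equation}\label{en}
d_N(\theta,\theta')^2\le CN\Big(\frac{\theta'-\theta}{\theta}\Big)^2\Big(1+\frac\Delta\theta\int\frac{b^2}{\sigma^2}\,\de\pi_\theta\Big).
\end{equation}
\end{theorem}

So the orders $\vartheta^{-2}\wedge n$ and $n^{-1/2}$ are local minimax lower bounds whenever $b/\sigma\in L^2(\pi_{\theta_1})$. By Theorem \ref{orlicz}, the square cannot be replaced by a function of smaller order.

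Our second main result needs no integrability condition. Put
$$N^*(\vartheta,\Delta)=\max\Big\{\min\Big(\frac1{\vartheta^2},\frac1\Delta\Big),\ \frac1{|\vartheta|\log^4(1/|\vartheta|)}\Big\}.$$

\begin{theorem}\label{lower}
Assume A1 and let $\varepsilon>0$. There is $c\in(0,1/e)$, depending only on $b,\sigma,\Theta$ and $\varepsilon$, with the following property. If $0<|\vartheta|\le c$, $0<\Delta\le1$ and $1\le N\le cN^*(\vartheta,\Delta)$, then
\begin{equation}\label{exc}
\{\theta\in\Theta:\ \theta+\vartheta\in\Theta,\ d_N(\theta,\theta+\vartheta)>\varepsilon\}
\end{equation}
has Lebesgue measure at most $\varepsilon$. It is empty if $N\le c\min(\vartheta^{-2},\Delta^{-1})$.
\end{theorem}

By \eqref{two}, for $\theta_1$ outside \eqref{exc} the minimax error for the change point is at least of order $N^*\wedge n$. For the volatility we obtain the counterpart of \eqref{rate1}.

\begin{corollary}\label{cor}
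Assume A1 and A2, and let $\alpha_n>0$ satisfy $\alpha_n\, n\log^4n\to0$. For all estimators $\check\theta_n$, and all choices of $\theta_2$, $k_0$ and $\Delta\le 1$ depending on $n$,
$$\int_\Theta P_{\theta_1,\theta_2,k_0}\{|\check\theta_n-\theta_1|\le\alpha_n\}\,\de\theta_1\to0 .$$
\end{corollary}

\begin{remark}
For small jumps there are three regimes. If $|\vartheta|\ge\sqrt\Delta$, no coefficients allow an improvement of the least squares order $\vartheta^{-2}$. If $\Delta\le|\vartheta|\le\sqrt\Delta$, the best order is $1/\Delta$, up to an arbitrarily slowly diverging factor. If $|\vartheta|\le\Delta$, it is $1/|\vartheta|$ for most $\theta_1$, up to such a factor and $\log^4(1/|\vartheta|)$. We do not know whether the logarithm can be removed. If $n\Delta$ is bounded, the last assertion of Theorem \ref{lower} gives the lower bound $\vartheta^{-2}\wedge n$, so the long horizon in Theorem \ref{upper} is necessary.
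\end{remark}

\begin{remark}\label{point}
The exceptional set \eqref{exc} cannot be dispensed with. Let $\theta^*\in(\underline\theta,\overline\theta]$ and let $\vartheta_n>0$ tend to $0$ arbitrarily fast. There is a smooth drift satisfying A1, with $\sigma\equiv1$, such that $d_n(\theta^*,\theta^*-\vartheta_n)\to1$ for $\Delta=1$.
\end{remark}

\section{Appendix}
We call a {\it string} a triple $(D,m,s)$, where $D\subset I$ is a compact interval and $m,s$ are measures on $D$ with positive $C^1$ densities and $m(D)\le1$. We write $\partial=\de/\de s$. The associated diffusion has generator $\mathcal L=\frac{\de}{\de m}\partial$ and is reflected at the ends of $D$. Its semigroup $P_t$ has a positive symmetric density $p_t$ with respect to $m$, and its Dirichlet form is $\mathcal E(f)=\int(\partial f)^2\de s$. If $m$ and $s$ are the restrictions of $\pi_\theta$ and $s_\theta$, it agrees with \eqref{sde} until it leaves the interior of $D$. For these facts, and for the Green function and eigenfunction expansion used below, see It\^o and McKean (1965).

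\begin{lemma}\label{hit}
Let $X$ be stationary with constant parameter $\theta$. For $y<z$ in $I$,
\begin{equation}\label{cross}
P\Big\{X_0\le y,\ \sup_{t\le T}X_t\ge z\Big\}\le\frac{eT}{s_\theta([y,z])},
\end{equation}
and symmetrically for downward crossings. If $J\subset I$ is a compact interval and $A\subset J$ is a Borel set, then
\begin{equation}\label{visit}
P\{X_0\in J,\ X_{t_1},\dots,X_{t_N}\notin A\}\le\frac1{\sqrt{N\pi_\theta(A)}}+\sqrt{\frac{s_\theta(J)}{2N\Delta}} .
\end{equation}
\end{lemma}

\begin{proof}
We argue for the process reflected in $D$, with initial measure $m=\pi_\theta|_D$, and then let $D\uparrow I$.

Let $\psi>0$ solve $\mathcal L\psi=\psi/T$, with $\partial\psi=0$ at the left end of $D$. Both $\psi$ and $\partial\psi$ increase. From $x\le y$, the point $z$ is reached by time $T$ with probability at most $e\psi(x)/\psi(z)$. Moreover
$$\int_{x\le y}\psi\,\de m=T\partial\psi(y)\le T\psi(z)/s([y,z]).$$
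This proves \eqref{cross}.

Let $g_0=1$ and $g_k=P_\Delta(1_{A^c}g_{k-1})$. Then $g_k(x)$ is the probability of missing $A$ at $t_1,\dots,t_k$, and it decreases in $k$. Since $\mathcal E(P_tf)$ decreases in $t$, in $L^2(m)$ we have
$$\|f\|_2^2-\|P_\Delta f\|_2^2=2\int_0^\Delta\mathcal E(P_tf)\de t\ge2\Delta\,\mathcal E(P_\Delta f).$$
Hence $\|g_{k-1}\|_2^2-\|g_k\|_2^2\ge\int_Ag_k^2\de m+2\Delta\mathcal E(g_k)$. For some $k\le N$ the right side is at most $1/N$. For that $k$ and all $x\in J$,
$$g_N(x)\le g_k(x)\le\inf_Ag_k+\sqrt{s(J)\mathcal E(g_k)},$$
which gives \eqref{visit}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Here $c$ and $C$ are positive constants depending only on $\Theta$.

{\it Step 1: construction.} We take $x_0=0$ and
$$U(x)=x^2+\sum_{j\ge1}V_j((-1)^jx),\qquad b=-\sigma^2U'/2,$$
where $V_j\ge0$ is smooth and supported in $(j,j+1)$. The rows of barriers $V_j$ lie alternately to the left and to the right of the origin, so that row $j$ can be reached without crossing row $j-1$. Put
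$$R_j=e^{(j+1)^2/\underline\theta}\Big(2j+1+\sum_{h\le j-2}\int_h^{h+1}e^{V_h/\underline\theta}\de x\Big),$$
and choose integers $n_j>n_{j-1}$, with $n_0=0$, such that
\begin{equation}\label{nj}
w_n\ge jR_j\quad\text{for all }n\ge n_j .
\end{equation}
The choice of $n_{j+1}$ involves only $V_1,\dots,V_{j-1}$. We may therefore use $n_{j+1}$ to define $V_j$.

Let $M=n_{j+1}+6$, $y_i=j+i/M$ and $\gamma_i=2\overline\theta i/M$. Fix a smooth $\chi$ with values in $[0,1]$ and compact support in $(0,3)$, equal to $1$ on $[1,2]$. Set
$$V_j(x)=H\sum_{i=1}^{M-1}\chi\big(e^{H/\gamma_i}(x-y_i)\big),\qquad\Gamma_i=[y_i,\,y_i+3e^{-H/\gamma_i}].$$
We call the intervals $(-1)^j\Gamma_i$ gates. For large $H$ their lengths are at most $1/(2M)$, and then $\int_{\Gamma_i}e^{V_j/\theta}\de x$ lies between $e^{H(1/\theta-1/\gamma_i)}$ and three times this number. We fix $H=H_j$ so large that, in addition,
\begin{equation}\label{gates}
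\int_{\Gamma_i}e^{V_j/\theta}\de x\le\frac1M\ \text{ if }\theta\ge\gamma_{i+1},\qquad
\int_{\Gamma_i}e^{V_j/\theta}\de x\ge jn_{j+1}\ \text{ if }0<\theta\le\gamma_{i-1}.
\end{equation}
Let $j_n=j$ for $n_j\le n<n_{j+1}$, and $j_n=1$ for $n<n_1$.

Below we use only that $\sigma\ge1$ and that $\sigma=1$ outside the gates. Since $U(x)\ge x^2$, with equality on $[-1,1]$, A1 holds, $c\le Z_\theta\le C$, and $\pi_\theta$ has density at most $Ce^{-x^2/\overline\theta}$.

{\it Step 2: one block.} Let $n\ge n_1$ and $w_n/\Delta\le N\le n$. We claim that, for the stationary process with any parameter $\theta\in\Theta$ and a block $B$ of length $N$,
\begin{equation}\label{block}
P\{|\tilde\theta(B)-\theta|>6\overline\theta w_n/N\}\le Cj_n^{-1/2}=:\varepsilon_n .
\end{equation}
We may take $B=\{1,\dots,N\}$. Write $j=j_n$ and suppose that $j$ is even; the odd case is the mirror image. Define $i$ by $\gamma_i\le\theta<\gamma_{i+1}$, so that $i\le M/2\le M-3$. Put $\ell=w_n/N\in[1/M,1]$, $J=[1-j,y_i]$ and $A=[y_i-\ell,y_i]$.

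The interior of $J$ meets only the rows of index at most $j-2$ and the gates $\Gamma_1,\dots,\Gamma_{i-1}$ of row $j$. By \eqref{gates} and \eqref{nj},
$$s_\theta(J)\le CR_j\le CN\Delta/j .$$
Each $\Gamma_h$ lies in the left half of $[y_h,y_{h+1}]$, and $[j-1,j]$ contains no gate. So at least half of $A$ is free of gates, and $N\pi_\theta(A)\ge cN\ell/R_j\ge cj$. Finally $s_\theta([y_{i+2},y_{i+3}])\ge cjn_{j+1}\ge cjN\Delta$ and $\pi_\theta(J^c)\le C/j$.

By Lemma \ref{hit}, with probability at least $1-Cj^{-1/2}$ the maximum over the block lies in $[y_i-\ell,y_{i+3}]$. It is then within $3\ell$ of $j+\theta/(2\overline\theta)\in[y_i,y_{i+1})$. This is \eqref{block}.

{\it Step 3: the volatilities.} Before the change the process is stationary. After it, the process has parameter $\theta_2$ and initial law $\pi_{\theta_1}$. The laws $\pi_\theta$ are tight, and the ratios of their densities are uniformly bounded on each compact set. Hence events after the change whose stationary probabilities tend to $0$ uniformly also have probabilities tending to $0$ uniformly under $P_{\theta_1,\theta_2,k_0}$.

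For large $n$ we have $N_0\Delta\ge\delta\omega_n/2\ge w_n$. By \eqref{block}, both errors in \eqref{est1} are at most $6\overline\theta w_n/N_0=o(\omega_n/n)$ with probability tending to $1$. This proves \eqref{rate1}.

{\it Step 4: the change point.} We may assume $n|\vartheta|\ge\omega_n$, since otherwise the event in \eqref{rate2} is empty. By Step 3 we can work on the event where both errors in \eqref{est1} are at most $|\vartheta|/8$. There $|\hat\theta_2-\hat\theta_1|/|\vartheta|\in[3/4,5/4]$, so $\hat N$ takes one of at most two deterministic values $N$. Each of them satisfies
$$\frac{w_n}\Delta\le N\le Cw_n\max\Big(\frac1{|\vartheta|},\frac1\Delta\Big)=o(n),\qquad\frac{6\overline\theta w_n}N\le\frac{5|\vartheta|}{32}.$$
Fix such an $N$ and let $u_0=[k_0/N]$. Call a block lying in one regime bad if the event in \eqref{block} occurs for it. Since $5/32+1/8<1/2$, a block which is not bad has $\xi_v=1$ if $v\le u_0$, and $\xi_v=-1$ if $v\ge u_0+2$.

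For a stationary sequence of indicators with mean at most $\varepsilon_n$, the maximal ergodic inequality says that some initial average exceeds $1/4$ with probability at most $4\varepsilon_n$. Apply it to the blocks $u_0,u_0-1,\dots$ and, using Step 3, to the blocks $u_0+2,u_0+3,\dots$. With probability tending to $1$, at most a quarter of every initial segment of either list is bad. The sum in \eqref{est2} is then larger at $u_0$ than at any $u<u_0$, and larger at $u_0+1$ than at any $u>u_0+1$. Thus $|\hat k_0-k_0|\le N$. A union bound over the two values of $N$ gives \eqref{rate2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{orlicz}]
Keep the same $U$. Take a smooth $\sigma\ge1$, equal to $1$ outside the gates and to a constant $\kappa_j$ on the support of $V_j((-1)^j\,\cdot)$. The preceding proof applies unchanged. It remains to bound
$$\int\sigma^{-2}\,\Psi(\sigma|U'|/2)\,e^{-x^2/\overline\theta}\,\de x .$$
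Outside the supports, $|U'|/2=|x|$. Since $\Psi(u)\le C_\Psi(1+u^2)$, the integrand there is at most $C_\Psi(1+x^2)e^{-x^2/\overline\theta}$. On the $j$th support $U'$ is bounded, so the integrand tends to $0$ uniformly as $\kappa_j\to\infty$. We choose $\kappa_j$ to make it at most $2^{-j}$.
\end{proof}

For the lower bounds we need estimates which hold for all strings with absolute constants. The Green function of a string is
$$G(x,y)=\int_0^\infty e^{-t}p_t(x,y)\de t=\psi(x\wedge y)\phi(x\vee y).$$
Here $\psi$ and $\phi$ are positive solutions of $\mathcal Lf=f$, respectively increasing and decreasing. Moreover $\partial\psi$ vanishes at the left end of $D$, $\partial\phi$ vanishes at the right end, and
\begin{equation}\label{wr}
\phi\,\partial\psi-\psi\,\partial\phi=1 .
\end{equation}
If $(\lambda_k,e_k)$ are the eigenvalues and normalized eigenfunctions of $-\mathcal L$, then $p_z(x,y)=\sum e^{-\lambda_kz}e_k(x)e_k(y)$ is analytic for ${\rm Re}\,z>0$. The next proof writes $G$ in terms of its diagonal, as in Davies and Harrell (1987), and passes from real to complex time in the manner of Davies (1989).

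\begin{lemma}\label{env}
Let $\bar p(x,y)=\sup_{|z-1|\le1/2}|p_z(x,y)|$. Then $\iint\bar p\,\de m\,\de m\le C$ for every string, with $C$ absolute.
\end{lemma}

\begin{proof}
Put $g=\psi\phi$, $\rho=\frac12\log(\psi/\phi)$ and $F=\phi\,\partial\psi\in[0,1]$. Then
$$G(x,y)=\sqrt{g(x)g(y)}\,e^{-|\rho(x)-\rho(y)|}.$$
By \eqref{wr}, $\de\rho=\de s/(2g)$ and $\de F=g\,\de m-2F(1-F)\de\rho$. Hence $g\,\de m\le\de F+\frac12\de\rho$, and every interval $\{u\le\rho\le u+1\}$ has mass at most $3/2$ under $g\,\de m$. So for all $\kappa>0$ and $x\in D$,
\begin{equation}\label{schur}
\int e^{-\kappa|\rho(x)-\rho(y)|}g(y)\,m(\de y)\le\frac3{1-e^{-\kappa}} .
\end{equation}

Fix $x,y$. Let $\varrho=|\rho(x)-\rho(y)|$ and $f(z)=p_z(x,y)/\sqrt{g(x)g(y)}$. We have $g(x)=\sum e_k(x)^2/(1+\lambda_k)$ and $(1+\lambda)e^{-\lambda/4}\le4$ for $\lambda\ge0$. The Cauchy--Schwarz inequality therefore gives $|f|\le4$ on ${\rm Re}\,z\ge1/4$. By Cauchy's estimate, $f$ has an absolute Lipschitz constant on $[1,2]$. It is nonnegative there, and $\int_1^2f\de t\le e^{2-\varrho}$. It follows that $f\le Ce^{-\varrho/2}$ on $[1,2]$.

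Consider the half-plane ${\rm Re}\,z>1/4$ slit along $[1,2]$, and let $h(z)$ be the harmonic measure of the slit, with $h=1$ on the slit. The two-constants theorem (see Ransford, 1995) gives $|f(z)|/4\le(\sup_{[1,2]}|f|/4)^{h(z)}$. On the disc $|z-1|\le1/2$, $h$ is at least an absolute constant $\kappa>0$. Thus
$$\bar p(x,y)\le Ce^{-\kappa\varrho}\sqrt{g(x)g(y)}\le Ce^{-\kappa\varrho}\,(g(x)+g(y)),$$
and \eqref{schur} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{energy}]
Let $\beta=\theta'/\theta$. We may assume $|\beta-1|\le1/4$, since otherwise \eqref{en} holds with $C=16$. We prove \eqref{en} for the processes reflected in a compact interval $D$, with $m=\pi_\theta(\cdot\,|D)$ in place of $\pi_\theta$. As neither process explodes, the theorem follows by letting $D\uparrow I$.

Use the string $(D,m,\pi_\theta(D)s_\theta/\Delta)$, for which the sampled $\theta$-process has transition density $p_1$. Introduce a third reflected diffusion, with drift $\beta b$ and diffusion coefficient $\sqrt{\theta'}\sigma$. It is stationary under $m$, and its sampled transition density is $p_\beta$. By Girsanov's theorem, its relative entropy on $[0,N\Delta]$ with respect to the $\theta'$-process is
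$$\frac{N\Delta(\beta-1)^2}{2\theta'}\int\frac{b^2}{\sigma^2}\de m .$$
By Pinsker's inequality, it only remains to compare the stationary chains with densities $p_1$ and $p_\beta$.

We use the argument of Glaeser (1963). For $|t-1|\le1/4$ and $|u|\le1/8$, Cauchy's estimate gives $0\le p_{t+u}\le p_t+u\dot p_t+64u^2\bar p$, where the dot is the time derivative. Taking $|u|=\frac18\sqrt{p_t/\bar p}$ yields $|\dot p_t|\le16\sqrt{p_t\bar p}$. Put $h(x)=\int(\sqrt{p_\beta}-\sqrt{p_1})^2(x,y)\,m(\de y)$. Lemma \ref{env} now shows that
$$a:=N\int h\,\de m\le CN(\beta-1)^2 .$$

We finish with a stopping argument of the type in Kabanov {\it et al.} (1986). Under the chain with density $p_1$, let $\zeta_i=\sqrt{p_\beta/p_1}(X_{t_{i-1}},X_{t_i})$ and $\Lambda_k=\zeta_1\cdots\zeta_k$. Let $\tau$ be the first $k$ with $\Lambda_k>2$. Given the past, $\zeta_i-1$ has mean $-h(X_{t_{i-1}})/2$ and second moment $h(X_{t_{i-1}})$. Splitting $\Lambda_{N\wedge\tau}-1=\sum_{i\le N\wedge\tau}\Lambda_{i-1}(\zeta_i-1)$ into a martingale and its compensator gives $E|\Lambda_{N\wedge\tau}-1|\le2\sqrt a+a$. The distance between the two chains is
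$$E(1-\Lambda_N^2)^+\le2E(1-\Lambda_N)^+\le2E|\Lambda_{N\wedge\tau}-1| .$$
Being also at most $1$, it is at most $6\sqrt a$.
\end{proof}

For a string, put $q=-\partial\psi\,\partial\phi\ge0$. This function will measure the sensitivity of the process to a change of $s$. For $z\in D$ and any interval $J\ni z$,
\begin{equation}\label{q}
q(z)\le m(J)+\frac2{s(J)}\ \text{ if }J\subset D,\qquad q(z)\le m(J)\ \text{ if }J\not\subset D .
\end{equation}
Indeed, $q\le\partial\psi/\psi$ by \eqref{wr}. For $y\le z$ in $D$ we have
$$\partial\psi(z)\le\partial\psi(y)+\psi(z)m([y,z]),\qquad \partial\psi(y)\,s([y,z])\le\psi(z).$$
Hence $q(z)\le m([y,z])+1/s([y,z])$, and the last term can be dropped if $y$ is the left end of $D$. Using $\phi$ we get the same bounds to the right of $z$. If $J\subset D$, one side of $z$ carries at least half of $s(J)$. If not, $J$ contains an end of $D$. This proves \eqref{q}.

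\begin{lemma}\label{comp}
Let $(D,m,s)$ and $(\tilde D,\tilde m,\tilde s)$ be strings, and put
$$\eta=\|m-\tilde m\|+\int_{D\cap\tilde D}q\,\tilde q\ \de|s-\tilde s| .$$
Let $\mathbb M$ and $\tilde{\mathbb M}$ be the joint distributions of the two diffusions at times $0,1,\dots,N$, with initial measures $m$ and $\tilde m$. For all $L\ge1$, with $C$ absolute,
$$\|\mathbb M-\tilde{\mathbb M}\|\le CN\big(\eta L^3+e^{-L/16}\big).$$
\end{lemma}

\begin{proof}
Extend $P_t(x,\cdot)$ and $G$ to all of $I$ by replacing each argument with the nearest point of $D$, and do likewise for the second string. The semigroup property is preserved, and $\int G(x,z)m(\de x)=1$ for all $z\in I$. For a kernel $K$ let $\|K\|_m=\int\|K(x,\cdot)\|\,m(\de x)$. This seminorm does not increase when $K$ is multiplied by $P_t$ on the left or by $\tilde P_t$ on the right. Let $\mathcal R_\lambda=\int_0^\infty e^{-\lambda t}P_t\de t$.

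{\it Step 1: resolvents.} Take $x$ and $y$ interior to $D$ and $\tilde D$ respectively. Let $u=G(x,\cdot)$ and $v=\tilde G(\cdot,y)$. Put $j=\de u/\de s$ on $D$ and $k=\de v/\de\tilde s$ on $\tilde D$, both extended by $0$. Then $\de j=u\,\de m-\delta_x$ and $\de k=v\,\de\tilde m-\delta_y$. Subtracting the identities $\int\de(jv)=0$ and $\int\de(ku)=0$, we get
$$\tilde G(x,y)-G(x,y)=\int uv\,\de(m-\tilde m)+\int_{D\cap\tilde D}jk\,\de(\tilde s-s).$$
For $z\in D$, $j(z)$ equals $\psi(x)\partial\phi(z)$ if $x<z$, and $\phi(x)\partial\psi(z)$ if $x>z$. Since $\int_{x<z}\psi\,\de m=\partial\psi(z)$ and $\int_{x>z}\phi\,\de m=-\partial\phi(z)$, we find $\int|j(z)|\,m(\de x)=2q(z)$. In the same way $\int|k(z)|\,\tilde m(\de y)=2\tilde q(z)$. Consequently
$$\|\mathcal R_1-\tilde{\mathcal R}_1\|_m\le\|m-\tilde m\|+\iint|G-\tilde G|\,m(\de x)\tilde m(\de y)\le4\eta .$$
For $\lambda=1+i\xi$ with $\xi$ real, the resolvent equation gives
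$$\mathcal R_\lambda-\tilde{\mathcal R}_\lambda=({\rm Id}-i\xi\mathcal R_\lambda)(\mathcal R_1-\tilde{\mathcal R}_1)({\rm Id}-i\xi\tilde{\mathcal R}_\lambda).$$
Therefore $\|\mathcal R_\lambda-\tilde{\mathcal R}_\lambda\|_m\le4\eta(1+|\xi|)^2$.

{\it Step 2: inversion.} Let $Q_t=m(\de x)P_t(x,\de y)$. Consider $f(t)=e^{-t}(Q_t-\tilde Q_t)$ for $t>0$, with $f(t)=0$ for $t\le0$, as a function with values in $L^1(I^2)$. We have $\|f(t)\|\le2e^{-t}$, and by Step 1 its Fourier transform satisfies $\|\hat f(\xi)\|\le5\eta(1+|\xi|)^2$. By Lemma \ref{env}, $f$ extends analytically to $|z-1|<1/2$ with norm at most $C$. Put
$$Y=\int_{\mathbb R}f(1+u)\,e^{-Lu^2}\,\frac{\sin Lu}{\pi u}\,\de u .$$
The Fourier transform of the scalar factor is $1_{[-L,L]}$ convolved with the $N(0,2L)$ density. Hence $\|Y\|\le C\eta L^3$.

On the other hand, the range $|u|>1/4$ contributes at most $Ce^{-L/16}$ to $Y$. On $[-1/4,1/4]$, bend the path below the origin and write $\sin Lu=(e^{iLu}-e^{-iLu})/(2i)$. Move the first term to the upper half of the circle $|u|=1/4$, and the second to the lower half. The pole crossed by the first term contributes $f(1)$. On the respective half circles, with $u=u_1+iu_2$,
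$$|e^{\pm iLu-Lu^2}|=e^{-L(|u_2|+u_1^2-u_2^2)}\le e^{-L|u|^2}=e^{-L/16}.$$
Thus $\|Y-f(1)\|\le Ce^{-L/16}$, and $\|Q_1-\tilde Q_1\|\le C(\eta L^3+e^{-L/16})$.

{\it Step 3: several steps.} Replace the transitions one at a time, starting from the last. Since $mP_1=m$,
$$\|\mathbb M-\tilde{\mathbb M}\|\le\|m-\tilde m\|+N\|P_1-\tilde P_1\|_m .$$
Finally $\|P_1-\tilde P_1\|_m\le\|Q_1-\tilde Q_1\|+\|m-\tilde m\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Constants $C$ depend only on $b,\sigma,\Theta$, while constants $C_\varepsilon$ may also depend on $\varepsilon$. It is enough to take $\varepsilon<1$ and prove the theorem with the threshold $C\varepsilon$ in \eqref{exc}. Write $\theta'=\theta+\vartheta$ and $\ell=\log(1/|\vartheta|)\ge1$. Integrals in $\theta$ run over those values for which $\theta,\theta'\in\Theta$.

{\it Step 1: dependence on $\theta$.} If $f$ has bounded variation on an interval $\Theta_0$, then
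\begin{equation}\label{bv}
\int1_{\{\theta,\theta'\in\Theta_0\}}|f(\theta')-f(\theta)|\,\de\theta\le|\vartheta|\,{\rm Var}_{\Theta_0}f .
\end{equation}
For each $x$, the function $\theta\mapsto e^{-U(x)/\theta}$ is monotone. Hence $Z_\theta$ and $a_\theta$ have bounded variation and are bounded away from $0$ and $\infty$. For the same reason all the $\pi_\theta$ are bounded by one finite measure $\mu=C(\pi_{\underline\theta}+\pi_{\overline\theta})$, and \eqref{bv} gives
\begin{equation}\label{pibv}
\int\big(\|\pi_\theta-\pi_{\theta'}\|+|a_\theta-a_{\theta'}|\big)\de\theta\le C|\vartheta| .
\end{equation}
Let $S_\theta(\de x)=\Delta^{-1}e^{U/\theta}\de x$. For an interval $J$, the quantity $S_\theta(J)\in[0,\infty]$ is convex in $1/\theta$, and lower semicontinuous by Fatou's lemma. Thus for every $v$
\begin{equation}\label{int}
\{\theta\in\Theta:S_\theta(J)\le v\}\ \text{ is a closed interval, possibly empty.}
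\end{equation}
Fix a compact interval $K\ni x_0$ with $\mu(K^c)\le\varepsilon$. Let ${\rm ex}_\theta(D)$ be the probability that the stationary $\theta$-process fails to stay in the interior of $D$ during $[0,N\Delta]$.

{\it Step 2: short windows.} Fix a compact interval $D$ containing $K$ in its interior. By \eqref{cross}, ${\rm ex}_\theta(D)\le\varepsilon+C_\varepsilon N\Delta$ for all $\theta$. Since $b/\sigma$ is bounded on $D$, the reflected version of \eqref{en} proved above gives
$$d_N(\theta,\theta')\le C_\varepsilon\sqrt N|\vartheta|+{\rm ex}_\theta(D)+{\rm ex}_{\theta'}(D)+\|\pi_\theta-\pi_{\theta'}\| .$$
So there is $c_1>0$, depending on $\varepsilon$, such that $d_N\le3\varepsilon$ for all $\theta$ whenever $N\vartheta^2\le c_1$ and $N\Delta\le c_1$. Taking $c\le c_1$ proves the last assertion of the theorem. Since $N^*\le\vartheta^{-2}$, the only case left is
\begin{equation}\label{case}
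N\Delta>c_1,\qquad N|\vartheta|\ell^4\le c .
\end{equation}

{\it Step 3: the accessible region.} Let $R=\sup_\theta S_\theta(K)+N/\varepsilon$. By \eqref{case}, $R\le C_\varepsilon N$ and $R|\vartheta|\le C_\varepsilon c$. We take $c$ so small that $R|\vartheta|\le1$. By A1,
$$D_\theta=\{x\in I:\ S_\theta([x\wedge x_0,x\vee x_0])\le R\}$$
is a compact interval. Between $K$ and either end of $D_\theta$ the measure $s_\theta=\Delta a_\theta S_\theta$ has mass at least $a_\theta N\Delta/\varepsilon$. Hence ${\rm ex}_\theta(D_\theta)\le C\varepsilon$ by \eqref{cross}.

Consider the string on $D_\theta$ with measures $m_\theta=\pi_\theta|_{D_\theta}$ and $a_\theta S_\theta|_{D_\theta}$. One unit of its time is one sampling step. Its distribution $\mathbb M$ differs in norm by at most $2\,{\rm ex}_\theta(D_\theta)$ from the stationary law of $(X_{t_0},\dots,X_{t_N})$. Let $q_\theta$ be its function $q$, and let $\eta(\theta)$ be the quantity of Lemma \ref{comp} for the strings of $\theta$ and $\theta'$. That lemma, with $L=16\ell$, gives
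\begin{equation}\label{dn}
d_N(\theta,\theta')\le C\varepsilon+\|\pi_\theta-\pi_{\theta'}\|+CN\big(\ell^3\eta(\theta)+|\vartheta|\big).
\end{equation}

{\it Step 4: the average of $\eta$.} By \eqref{int}, for each $x$ the set $\{\theta:x\in D_\theta\}$ is an interval. Therefore $\int\mu(D_\theta\triangle D_{\theta'})\de\theta\le2|\vartheta|\mu(I)$, and with \eqref{pibv},
\begin{equation}\label{mass}
\int\|m_\theta-m_{\theta'}\|\,\de\theta\le C|\vartheta| .
\end{equation}
To treat the other part of $\eta$, let $\mathcal J_i$ be the nested partitions of $I$ into $2^i$ intervals of equal $\mu$-mass. Define $i^*$ by $2^{i^*}\le\sqrt{R/|\vartheta|}<2^{i^*+1}$, so that $0\le i^*\le C\ell$. For $J\in\mathcal J_i$ with $i\le i^*$, put
$$\Theta_J=\{\theta\in\Theta:\ S_\theta(J)\le2^i\}.$$
By A1, $\Theta_I$ is empty. By \eqref{q},
\begin{equation}\label{qq}
q_\theta\le C2^{-i}\ \text{ on }J\cap D_\theta\qquad\text{if }J\in\mathcal J_i\text{ and }\theta\notin\Theta_J .
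\end{equation}
Let $E$ be the set of $\theta$ such that some $\Theta_J$ contains exactly one of $\theta,\theta'$. There are fewer than $2^{i^*+1}$ cells $J$. By \eqref{int}, $E$ has measure at most
$$2|\vartheta|\,2^{i^*+1}\le4\sqrt{R|\vartheta|}\le C_\varepsilon\sqrt c .$$

Let $\theta\notin E$ and $z\in D_\theta\cap D_{\theta'}$. Let $i$ be the first level at which the cell $J\ni z$ has $\theta\in\Theta_J$. Applying \eqref{qq} to the parent cell, for both $\theta$ and $\theta'$, gives $q_\theta(z)q_{\theta'}(z)\le C4^{-i}$. If there is no such level up to $i^*$, then $q_\theta(z)q_{\theta'}(z)\le C4^{-i^*}\le C|\vartheta|/R$. The measure $\nu_\theta=|a_\theta S_\theta-a_{\theta'}S_{\theta'}|$ gives $D_\theta\cap D_{\theta'}$ mass at most $CR$. Hence
\begin{equation}\label{dy}
\int_{D_\theta\cap D_{\theta'}}q_\theta q_{\theta'}\,\de\nu_\theta\le C|\vartheta|+C\sum_{i=1}^{i^*}4^{-i}\sum_{J\in\mathcal J_i}\nu_\theta(J)1_{\{\theta,\theta'\in\Theta_J\}} .
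\end{equation}
For each $x$, the variation of the monotone function $\theta\mapsto\Delta^{-1}e^{U(x)/\theta}$ on $\Theta_J$ is at most the sum of its values at the two ends of $\Theta_J$. This sum has integral at most $2\cdot2^i$ over $J\in\mathcal J_i$. So \eqref{bv} and \eqref{pibv} give
$$\int\nu_\theta(J)1_{\{\theta,\theta'\in\Theta_J\}}\,\de\theta\le C2^i|\vartheta| .$$
There are $2^i$ cells at level $i$, so each level of \eqref{dy} has integral at most $C|\vartheta|$. Together with \eqref{mass}, this shows that
$$\int_{E^c}\eta(\theta)\,\de\theta\le C|\vartheta|\ell .$$

{\it Step 5: conclusion.} The terms after $C\varepsilon$ in \eqref{dn} now have integral over $E^c$ at most $CN|\vartheta|\ell^4\le Cc$. By Markov's inequality, $d_N\le(C+1)\varepsilon$ outside a set of measure at most $C_\varepsilon\sqrt c+Cc/\varepsilon$. This is at most $\varepsilon$ for small $c$.
\end{proof}

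\begin{proof}[Proof of Corollary \ref{cor}]
Write $P_\theta=P_{\theta,\theta_2,k_0}$ and $A_\theta=\{|\check\theta_n-\theta|\le\alpha_n\}$, and fix an integer $K$. For $\vartheta=3i\alpha_n$ with $1\le i\le K$, we have $n\vartheta\log^4(1/\vartheta)\to0$. Theorem \ref{lower} and \eqref{twob} then give $\int\|P_\theta-P_{\theta+3i\alpha_n}\|\de\theta\to0$. The events $A_{\theta+3i\alpha_n}$, $1\le i\le K$, are disjoint, so
$$K\int_\Theta P_\theta(A_\theta)\de\theta\le\int_\Theta\sum_{i=1}^KP_\theta(A_{\theta+3i\alpha_n})\de\theta+o(1)\le\overline\theta-\underline\theta+o(1).$$
Let $n\to\infty$ and then $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Remark \ref{point}]
Repeat Step 1 of the proof of Theorem \ref{upper} with $w_n=n$ and one gate in each row, namely $V_j(x)=H\chi(e^{H/\theta^*}(x-j-\frac12))$. The integral of $e^{V_j/\theta^*}$ over the gate is at most $3$. Choose $H$ so large that the gate is shorter than $1/4$, and that the integral of $e^{V_j/\theta}$ over it exceeds $jn_{j+1}$ whenever $0<\theta\le\theta^*-\min_{n<n_{j+1}}\vartheta_n$.

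Let $j=j_n$, $J=(-1)^j[1-j,j+1]$ and $A=(-1)^j[j+\frac34,j+1]$. Then $s_{\theta^*}(J)\le CR_j\le Cn/j$ and $n\pi_{\theta^*}(A)\ge cj$. By Lemma \ref{hit}, the stationary sample visits $A$ with probability tending to $1$ under $\theta^*$, and to $0$ under $\theta^*-\vartheta_n$. Since $\|\pi_{\theta^*}-\pi_{\theta^*-\vartheta_n}\|\to0$, the claim follows.
\end{proof}

\begin{thebibliography}{99}
\bibitem{bai} Bai, J. (1994). Least squares estimation of a shift in linear processes. {\it J. Time Ser. Anal.} 15, 453--472.
\bibitem{bjv} Bibinger, M., Jirak, M., Vetter, M. (2017). Nonparametric change-point analysis of volatility. {\it Ann. Statist.} 45, 1542--1578.
\bibitem{bhr} Brutsche, J., Hahn, S., Rohde, A. (2026). Self-organized regime switching in null-recurrent dynamics. arXiv:2604.25368.
\bibitem{ch} Cs\"org\H{o}, M., Horv\'ath, L. (1997). {\it Limit Theorems in Change-Point Analysis}. Wiley.
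\bibitem{dav} Davies, E.B. (1989). {\it Heat Kernels and Spectral Theory}. Cambridge University Press.
\bibitem{dh} Davies, E.B., Harrell, E.M. (1987). Conformally flat Riemannian metrics, Schr\"odinger operators, and semiclassical approximation. {\it J. Differential Equations} 66, 165--188.
\bibitem{dgi} De Gregorio, A., Iacus, S.M. (2008). Least squares volatility change point estimation for partially observed diffusion processes. {\it Comm. Statist. Theory Methods} 37, 2342--2357. arXiv:0709.2967.
\bibitem{gl} Glaeser, G. (1963). Racine carr\'ee d'une fonction diff\'erentiable. {\it Ann. Inst. Fourier} 13, 203--210.
\bibitem{go} Gobet, E. (2002). LAN property for ergodic diffusions with discrete observations. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} 38, 711--737.
\bibitem{iy} Iacus, S.M., Yoshida, N. (2012). Estimation for the change point of volatility in a stochastic differential equation. {\it Stochastic Process. Appl.} 122, 1068--1092.
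\bibitem{ih} Ibragimov, I.A., Has'minskii, R.Z. (1981). {\it Statistical Estimation: Asymptotic Theory}. Springer.
\bibitem{im} It\^o, K., McKean, H.P. (1965). {\it Diffusion Processes and Their Sample Paths}. Springer.
\bibitem{kls} Kabanov, Yu.M., Liptser, R.Sh., Shiryaev, A.N. (1986). On the variation distance for probability measures defined on a filtered space. {\it Probab. Theory Related Fields} 71, 19--35.
\bibitem{kr} Kramers, H.A. (1940). Brownian motion in a field of force and the diffusion model of chemical reactions. {\it Physica} 7, 284--304.
\bibitem{ra} Ransford, T. (1995). {\it Potential Theory in the Complex Plane}. Cambridge University Press.
\bibitem{tku} Tonaki, Y., Kaino, Y., Uchida, M. (2021). Estimation for change point of discretely observed ergodic diffusion processes. arXiv:2102.06871.
\end{thebibliography}

\end{document}
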